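# A Power-Law Phase Transition for Iterative Affine Projections When Small Coefficients Are Rare

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many measurements the Iterative Affine Projection (IAP) algorithm, with unit step and its least-squares start, needs for a random $s$-sparse signal in $\mathbb{R}^n$. The $m\times n$ matrix has a uniformly random row space and arbitrary nonzero singular values. We assume that $s$, $m/s$, $n/m$ and $m/n^{2/3}$ grow at least polynomially in $n$. The coefficients are independent and subexponential, and their magnitudes have a density of order $t^{a-1}$ near zero. For every $a>0$, IAP succeeds with high probability once $m$ exceeds $n^{4/(a+6)}s^{(a+2)/(a+6)}$ by a factor $n^\varepsilon$. For $a>2$ these exponents are exact: a factor $n^\varepsilon$ below this value, IAP with high probability never finds the support. The failure comes from false coefficients that move like Brownian paths and change sign too rarely. Sharpness for $a\le2$, which includes Gaussian coefficients, remains open.**

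## I. Introduction

Sparse recovery asks for a vector $x^*\in\mathbb{R}^n$ with $s$ nonzero entries, given $m<n$ measurements $y=Ax^*$. The Iterative Affine Projection (IAP) algorithm of Cleju and Ciocoiu [1] alternates between shrinking the small entries of a candidate and restoring the constraint. With the unit step size used in the analysis and experiments of [1], it reads

$$x^0=A^\dagger y,\qquad v^{k+1}=x^k_{T^k},\qquad x^{k+1}=v^{k+1}+A^\dagger(y-Av^{k+1}).\tag{1}$$

Here $T^k$ indexes the $s$ largest magnitudes in $x^k$, with ties broken arbitrarily. The iterates depend on $A$ only through its row space. The same iteration appears as ECME thresholding [2], alternating projections [3] and null space tuning [4].

The guarantee in [1], also found in [2], [3], requires a restricted isometry constant below $1/2$ after the rows of $A$ are orthonormalized. Every diagonal entry of $A^\dagger A$ must then exceed $1/2$, so $m>n/2$. Local convergence needs much less [5], but it does not cover the starting point in (1).

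The experiments in [1] record success on random signals as a function of

$$\delta=m/n,\qquad \rho=s/m.$$

We ask what curve separates success from failure in such a diagram when $\delta$ is small.

The closest analysis is that of Cartis and Thompson [6], who treat Iterative Hard Thresholding (IHT) for a signal independent of a Gaussian matrix. They prove recovery by excluding every false fixed point. Iteration (1) is IHT with the small step $\delta$ on a rescaled tight frame, and for such a step this approach needs $\rho$ to be below about $\delta^2$. Average-case transitions of hard thresholding methods have also been measured extensively [7]. We know of no earlier matching bounds for (1) on random signals.

Suppose the coefficient magnitudes have a density of order $t^{a-1}$ near zero. Under the model of Section II, and for $m$ polynomially above $n^{2/3}$, we prove recovery below the curve

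$$\rho=\delta^{4/(a+2)}$$

for all $a>0$, and failure above it for $a>2$. Both statements hold up to factors $n^\varepsilon$.

The mechanism is as follows. The first step misses about $r=s\rho^{a/2}$ coefficients, namely those below the interference level $\sqrt\rho$. False indices take their places, with values that settle near $\sqrt{\rho r/m}$. A missing coefficient competes with only $\delta$ times its true size, so it wins if $\delta\gg\sqrt{r/m}$.

Otherwise, a false index essentially has to pass through zero in order to leave. As the missing coefficients are admitted, largest first, each false value follows a Brownian path. When only the $\zeta^ar$ coefficients below $\zeta\sqrt\rho$ remain, about $\zeta^{1+a/2}r$ of the paths have kept their sign. For $a>2$ this is more than the number of places left for them, so the process must have stopped earlier.

## II. The Iteration on Random Problems

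### A. Model and notation

Fix $a>0$ and a small $c_0>0$. Put $\sigma=\sqrt\rho$ and let $n\to\infty$. We assume throughout:

1. $s\ge n^{c_0}$ and $\rho,\delta\le n^{-c_0}$.
2. $A$ has rank $m$. Its row space is uniformly distributed and independent of $x^*$.
3. $x^*$ has a fixed support $S$ of size $s$. Its entries there are independent copies of a variable $X\ne0$ with $\mathbb{E}X^2=1$ and $\Pr(|X|>t)\le2e^{-c_0t}$.
4. For some $\theta\in[n^{c_0}\sigma,1]$, the variable $|X|$ has a density on $(0,\theta]$ lying between $c_0t^{a-1}/\theta^a$ and $c_0^{-1}t^{a-1}/\theta^a$.

Assumption 2 covers Gaussian matrices, also after any change of their nonzero singular values. The law of $X$ may depend on $n$. For a fixed law, $\theta$ is a constant. Define $r$, $\tau$ and $\kappa$ by

$$r=\max\{1,\ s(\sigma/\theta)^a\}=s(\tau/\theta)^a,\qquad\kappa=\sqrt{r/m}.$$

Thus $\tau\ge\sigma$, and $\tau/\theta$ is polynomially small.

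We write $F\lesssim G$ if $F\le(\log n)^CG$ for large $n$, with $C$ depending only on fixed parameters, and $F\approx G$ if this holds in both directions. "With high probability" (w.h.p.) means with probability tending to one. Unmarked norms are Euclidean or spectral. A subscript set denotes restriction, padded with zeros when needed.

W.h.p., $\|x^*\|_\infty\lesssim1$ and $|\|x^*\|^2-s|\lesssim\sqrt s$. We also use two standard facts [8].

- A fixed unit linear functional of a uniform unit vector in $\mathbb{R}^d$ exceeds $t/\sqrt d$ in magnitude with probability at most $2e^{-t^2/2}$. We call this the *sphere bound*.
- Let $P=A^\dagger A$, let $u$ be a fixed unit vector and let $t\le\sqrt m$. Then $\|Pu\|^2/\delta=1+O(t/\sqrt m)$ except with probability $O(e^{-t^2})$.

### B. Separating the linear part

Put $q=1-\delta$, $E=P/\delta-I$, $v^0=0$, $T^{-1}=\emptyset$ and $z^k=x^*-v^k$. Then

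$$x^k=qv^k+\delta w^k,\qquad w^k=x^*+Ez^k.\tag{2}$$

Define the filter $(\mathcal Fw)^k=\delta\sum_{0\le l<k}q^{k-1-l}w^l$. We call $i$ *selected* at step $k$ if $i\in T^k$. By (2),

$$|x_i^k|\le(\mathcal F|w_i|)^{k+1}\le(1-q^{k+1})\max_{l\le k}|w_i^l|.\tag{3}$$

If $i$ was selected at every step before $k$, then $x_i^k=(\mathcal Fw_i)^{k+1}$.

The effect of thresholding is recorded by $\xi^k=(\mathcal Fw)^k_S-v^k$. This vector equals $-v^k$ off $S$ and vanishes at the true indices that have always been selected. It satisfies

$$\xi^{k+1}=q\xi^k-\delta w^k_{S^c}+x^k_{(T^k)^c}.\tag{4}$$

Let $M=I-P_{SS}$. The remainder $u^k=z^k-\xi^k$ is supported on $S$ and obeys

$$u^{k+1}=Mu^k-\delta(E\xi^k)_S,\qquad u^0=x^*.\tag{5}$$

Solving (5) gives

$$w^k=x^*+q^kb+h^k+g^k,\tag{6}$$

where $b=Ex^*$, $h^k=E(M^k-q^kI)x^*$, and

$$g^k=E\xi^k-\delta\sum_{l<k}H_{k-1-l}\,\xi^l,\qquad H_l=E_{\cdot S}M^lE_{S\cdot}.\tag{7}$$

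Only $g$ depends on the selections. Let $H_l^\circ$ be $H_l$ with its diagonal set to zero.

**Lemma II.1.** *W.h.p. the following hold for all $k,l\ge0$ and all $|J|,|J'|\le d\le4s$.*

*(a) $\|E_{JJ'}\|\lesssim\sqrt{d/m}$. Consequently $\frac\delta2\|z\|^2\le\|Pz\|^2\le2\delta\|z\|^2$ for $4s$-sparse $z$, each $H_l$ is positive semidefinite, and $\|(H_l)_{JJ'}\|\lesssim\sigma^2(1-\delta/2)^l$.*

*(b) If $J\subset S^c$, then $\|(H_l^\circ)_{JJ'}\|\lesssim\sigma\sqrt{d/m}\,(1-\delta/3)^l$.*

*(c) $\|b\|_\infty\lesssim\sigma$, $\ \|h^k\|_\infty\lesssim\sigma^2q^k+n^{-10}$, and $\sum_k\|h^{k+1}-h^k\|_\infty\lesssim\sigma^2$.*

*Proof.* Part (a) is the usual net and union bound argument [9]. It gives $0\preceq M\preceq(1-\delta/2)I$ and $\|E_{\cdot S}\|\le3\delta^{-1/2}$.

For (b), first let $J,J'$ be disjoint, and fix unit vectors $e,e'$ supported on them. The law of $H_le'$ is invariant under rotations of the coordinates outside $S\cup J'$. On the event in (a), its norm is $\lesssim\delta^{-1/2}\sigma(1-\delta/2)^l$. The sphere bound gives

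$$|\langle e,H_le'\rangle|\le C\|H_le'\|\sqrt{(d\log n+\log(l+1))/n}$$

except with probability $n^{-10d}(l+1)^{-2}$. Take a union bound over nets, sets and $l$. Replacing $1-\delta/2$ by $1-\delta/3$ absorbs $\log(l+1)$. Overlapping sets reduce to this case, because $H_l^\circ$ is four times the average of the zero-padded blocks $(H_l)_{LL^c}$ over all index sets $L$.

For (c), fix $x^*$ and let $\Pi$ be a polynomial in $M$. Off $S$, the vector $E\Pi x^*$ has a rotation-invariant law and norm $O(\|\Pi\|\sqrt{s/\delta})$. On $S$, its norm is $\lesssim\sigma\sqrt s\|\Pi\|$ and its law is invariant under the rotations fixing $x^*$. Apply the sphere bound off $S$ and to the part on $S$ orthogonal to $x^*$. Use $\|x^*\|_\infty\lesssim1$ for the part along $x^*$. For $t\ge1$ this gives

$$\|E\Pi x^*\|_\infty\lesssim t\sigma\|\Pi\|$$

outside an event of probability $2ne^{-t^2/2}$.

We use this with $t=C\sqrt{\log(n(k+1))}$ for $\Pi=I$, for $\Pi_k=M^k-q^kI$, and for $\Pi_{k+1}-\Pi_k=-\delta\Pi_k-\delta E_{SS}M^k$. We have

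$$\|\Pi_k\|\le k\delta\|E_{SS}\|(q+\delta\|E_{SS}\|)^{k-1}.$$

This is $\lesssim\sigma q^k$ when $k\delta\le\log^2n$, and $t\|\Pi_k\|\le n^{-10}$ for larger $k$. Also $\|\Pi_{k+1}-\Pi_k\|\lesssim\delta\sigma(1+\delta k)(1-\delta/2)^k$. Summing over $k$ completes the proof. □

Fix $\Lambda=\tau(\log n)^{C_1}$, with $C_1\ge1$ so large that $\|b\|_\infty+\sup_k\|h^k\|_\infty+\tau\le\Lambda$. Let $N(t)$ count the $i\in S$ with $|x_i^*|\le t$. W.h.p. $N(\Lambda)\ge r$ and $N(4\Lambda)\lesssim r$. From now on we work on all of these events.

We will need the familiar descent property [2], [10]. Put $f_k=\|x^k-v^k\|^2=\|Pz^k\|^2$. By Pythagoras,

$$f_{k+1}+\|(I-P)(v^{k+1}-v^k)\|^2=\|x^k-v^{k+1}\|^2\le f_k.$$

Lemma II.1(a) then gives

$$f_{k+1}+\tfrac12\|v^{k+1}-v^k\|^2\le f_k.\tag{8}$$

### C. The large coefficients are retained

**Lemma II.2.** *Fix $K$ and put $\bar g_i=\max_{k\le K}|g_i^k|$. Suppose that at most $r$ indices have $\bar g_i>\tau$. Let $R=\{i\in S:|x_i^*|\le3\Lambda+\bar g_i\}$. Then $|R|\lesssim r$ and $S\setminus T^k\subset R$ for $k\le K$. For these $k$ and all $i\in R\cup S^c$, we have $|w_i^k|\le4\Lambda+2\bar g_i$.*

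*Proof.* By (6), $|w_i^k-x_i^*|\le\Lambda-\tau+\bar g_i$, which gives the last claim. Also $|R|\le N(4\Lambda)+r$.

By (3), an index with $|x_i^*|\le\Lambda$ and $\bar g_i\le\tau$ has $|x_i^k|\le2\Lambda(1-q^{k+1})$. There are at most $s-N(\Lambda)+r\le s$ other indices, so every index above this level is selected. For $i\in S\setminus R$, the sequence $w_i^k$ has constant sign and magnitude above $2\Lambda$. By induction, $i$ is above the level at every step. □

Let $D_i=\sum_{k:\,i\notin T^k}(v_i^k)^2$, and put $k_*=\lceil\delta^{-1}\log^2n\rceil$.

**Lemma II.3.** *We have $\|z^k\|^2\lesssim\tau^2r$ for all $k\ge k_*$, and $\sum_iD_i\lesssim\delta\tau^2r$.*

*Proof.* Let $K\le k_*$ and assume inductively that

$$\|\xi^{l+1}-\xi^l\|\le\sigma^{-1/2}\delta\tau\sqrt r\qquad(l<K).$$

These increments are $3s$-sparse. By (7) and Lemma II.1(a), for $|J|\le4s$,

$$\|\bar g_J\|\le\sum_{l<K}\|(g^{l+1}-g^l)_J\|\lesssim\sigma^{1/2}\tau\sqrt r.$$

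Hence Lemma II.2 applies. Take $J=R\cup((T^{K-1}\cup T^K)\setminus S)$. It has at most $3|R|$ elements and supports $\xi^K$ and $\xi^{K+1}$. By Lemma II.2 and (3), the vectors $w_J^K$ and $\xi^K$ have norm $\lesssim\tau\sqrt r$.

Now consider $x^K$ on $J\setminus T^K$. Its entries outside $T^{K-1}$ equal $\delta w_i^K$. Its entries in $T^{K-1}\setminus T^K$ are dominated by equally many entries in $T^K\setminus T^{K-1}$. For $K\ge1$, those lie in $J$ and also equal $\delta w_i^K$. Thus $\|x^K_{J\setminus T^K}\|\lesssim\delta\tau\sqrt r$. By (4) and (2),

$$\|\xi^{K+1}-\xi^K\|+\|v^K_{(T^K)^c}\|\lesssim\delta\tau\sqrt r.$$

This closes the induction and bounds the contribution of the steps $k\le k_*$ to $\sum_iD_i$.

Equation (5) now gives $\|z^{k_*}\|\lesssim\tau\sqrt r$, so $f_{k_*}\lesssim\delta\tau^2r$. For later steps, both claims follow from (8) and Lemma II.1(a). □

## III. A Guarantee for Exact Recovery

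**Theorem III.1.** *Assume the model of Section II with any $a>0$, and fix $\varepsilon>0$. If*

$$r\le n^{-\varepsilon}\delta^2m,$$

*then w.h.p. the iterates (1) converge to $x^*$.*

*Proof.* By (8), the sequence $v^k$ is bounded and its increments tend to zero. Consider any subsequence along which $v^k\to v$ and $T^k=T$ is constant. Put $z=x^*-v$ and $x=v+Pz$. Then $v=x_T$, so $(Pz)_T=0$, and $T$ indexes the $s$ largest magnitudes of $x$.

Let $U=S\setminus T$ and $W=T\setminus S$. Since $z_U=x_U^*$, Lemma II.3 gives

$$|W|=|U|\le N(\Lambda)+\|z\|^2/\Lambda^2\lesssim r.$$

Set $\xi=-x_W+\delta^{-1}x_U$. Comparing selected and unselected entries, as in [6], we get

$$\|\xi_W\|\ge\delta\|\xi_U\|.\tag{9}$$

The vector $u=z-\xi$ is supported on $S$. Since $(Pz)_S=\delta\xi_S$, it satisfies $P_{SS}u=-\delta(E\xi)_S$. Therefore

$$Ez=E\xi-\delta\sum_{l\ge0}H_l\xi.$$

The identity $(Pz)_W=0$ says that $\xi_W=-(Ez)_W$. Split each $H_l$ into its diagonal and $H_l^\circ$. Lemma II.1(a),(b) gives

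$$\|\xi_W\|\lesssim\kappa\|\xi\|+\sigma^2\|\xi_W\|,$$

and hence $\|\xi_W\|\lesssim\kappa\|\xi_U\|$.

Since $\kappa\le n^{-\varepsilon/2}\delta$, this is compatible with (9) only if $\xi=0$. Then $u=0$ and $v=x^*$. Thus $v^k\to x^*$, and so $x^k\to x^*$. □

The starting point enters through Lemma II.3. Because of it, we only have to exclude fixed points that miss about $r$ indices, instead of as many as $s$.

## IV. A Matching Failure Theorem

**Theorem IV.1.** *Assume the model of Section II with $a>2$, and fix $\varepsilon>0$. If*

$$r\ge n^\varepsilon\max\{1,\delta^2m\},$$

*then w.h.p., simultaneously for all $k\ge0$,*

$$|S\setminus T^k|\ge n^{-\varepsilon}r\qquad\text{and}\qquad\|x^k-x^*\|^2\ge n^{-\varepsilon}\rho r.$$

In this section $\tau=\sigma$. Since $x^k-x^*=-(I-P)z^k$, Lemma II.3 gives the matching upper bound $\|x^k-x^*\|^2\lesssim\rho r$ for $k\ge k_*$.

Choose $a'$ with $1+a/2<a'<a$, and set

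$$\zeta=n^{-\eta},\qquad\nu=\zeta^{2a+2},\qquad r_0=\zeta^{a'}r.$$

The constant $\eta>0$ is so small that $\nu\ge n^{-\varepsilon}$ and each of $\sigma$, $\delta/\kappa$, $1/r$, $\sigma/\theta$ is at most $\nu^{20}$. In particular $\delta\le\kappa\le\sigma$.

We first identify many false indices that tend to keep their sign. We then develop bounds that hold over arbitrarily long times, and use them to show that these indices stay selected.

### A. The first step and the persistent indices

**Lemma IV.2.** *There are standard Gaussian arrays $\Gamma\in\mathbb{R}^S$ and $Y\in\mathbb{R}^{S^c\times S}$, independent of each other and of $x^*$, with the following properties. Put*

$$p_S=x^*+\sigma\Gamma,\qquad p_{S^c}=\sigma Yx^*/\|x^*\|.$$

*W.h.p. $\|w^0-p\|_\infty\le\nu^5\sigma$. For any $n$ vectors $e\in\mathbb{R}^S$ determined by $(x^*,\Gamma)$, w.h.p. all of them satisfy*

$$\|(Ee)_{S^c}-Ye/\sqrt m\|_\infty\lesssim\sigma\|e\|/\sqrt m.\tag{10}$$

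*Proof.* Let $\beta=\|Px^*\|^2/\|x^*\|^2$. The component of $b$ along $x^*$ is $(\beta/\delta-1)x^*$, with entries $\lesssim m^{-1/2}$. The orthogonal component has a uniform direction and squared norm $\|x^*\|^2\beta(1-\beta)/\delta^2$. Its restriction $b'$ to $S$ therefore has norm $\sigma\sqrt s$, up to a relative error $\lesssim\delta+s^{-1/2}$.

Define $\Gamma$ by rescaling $b'$ to an independent $\chi_{s-1}$ length and adding an independent standard normal multiple of $x^*/\|x^*\|$. Then $\|b_S-\sigma\Gamma\|_\infty\lesssim\sigma(\delta+s^{-1/2})$. Moreover, $\Gamma$ depends on $P$ only through $P_{SS}$.

Given $P_{SS}$, rotation invariance lets us write

$$P_{S^cS}=Y(Y^TY)^{-1/2}(P_{SS}-P_{SS}^2)^{1/2}$$

with an independent Gaussian matrix $Y$. W.h.p. $\|Y^TY/n-I\|\lesssim\sqrt{s/n}$ [8]. Hence $E_{S^cS}=Y\Psi/\sqrt m$ with $\|\Psi-I\|\lesssim\sigma$. The vector $Y(\Psi-I)e$ has a rotation-invariant law and norm $\lesssim\sqrt n\,\sigma\|e\|$. The sphere bound gives (10), and taking $e=x^*$ completes the estimate of $w^0-p$. □

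The entries of $p$ are independent. Choose the deterministic level $\lambda$ for which the set $B=\{i:|p_i|>\lambda\}$ has expected size $s$. With $\gamma$ an independent standard normal variable, this means

$$(n-s)\Pr(\sigma|\gamma|>\lambda)=s\Pr(|X+\sigma\gamma|\le\lambda).\tag{11}$$

Put $U_0=S\setminus B$ and $U_0(t)=\{i\in U_0:|x_i^*|\le t\}$. Let $\mathcal T$ be the grid of spacing $\nu\sigma$ in $[\zeta\sigma,2\Lambda]$ that starts at $\zeta\sigma$. For $t\in\mathcal T$, define the window

$$O_t=\{i\in S:t<|x_i^*|\le t+4\nu\sigma\}.$$

Let $Z$ consist of all indices with $||p_i|-\lambda|\le\nu\sigma$, together with those $i\in S$ for which $|x_i^*|\le4\Lambda$ and $\sigma|\Gamma_i|>\lambda/4$.

**Lemma IV.3.** *We have $\sigma\le\lambda\le\Lambda$, and w.h.p. the following hold.*

*(a) $||B|-s|\le\nu r$, $\ |U_0|\approx r$, $\ U_0=U_0(2\Lambda)$ and $N(2\zeta\sigma)\lesssim\zeta^ar$. The set $Z$ and all windows $O_t$ have size $\lesssim\nu r$.*

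*(b) The number of $j\notin S$ with $|p_j|>\lambda-2\sqrt\nu\sigma$ is $\lesssim r$. The number with $\lambda-\sqrt\nu\sigma<|p_j|\le\lambda$ is $\gtrsim\sqrt\nu\,r$.*

*(c) There are a number $\Theta\approx\sigma\kappa\zeta^{1+a/2}$ and a set $G\subset S^c$ with $|G|\gtrsim\zeta^{1+a/2}r$ such that*

$$p_j>\lambda,\qquad(Ex^*_{U_0(t)})_j\ge6\Theta\qquad(j\in G,\ t\in\mathcal T).$$

*Proof.* For levels between $\sigma$ and $2\sigma\sqrt{\log n}$, the right side of (11) is $\approx r$. Comparing the two sides at these endpoints shows that $\lambda$ lies between them.

It follows that the normal density is $\approx r/n$ within distance $2\sqrt\nu$ of $\lambda/\sigma$. It also follows that $\Pr(\sigma|\gamma|>\lambda/4)\lesssim(r/n)^{1/16}\le\nu$. On $[-2\lambda,2\lambda]$, the density of $X+\sigma\gamma$ is $\lesssim r/(s\sigma)$. Chernoff bounds now give the counts in (a) and (b). For $|B|$, use that its variance is $\lesssim r$. Finally, $\sigma\|\Gamma\|_\infty\le\Lambda$ w.h.p., which gives $U_0=U_0(2\Lambda)$.

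For (c), put $\alpha=\|x^*_{U_0(\zeta\sigma)}\|$ and $\alpha_1=\|x^*_{U_0}\|$. Part (a) gives $\alpha_1^2\lesssim\sigma^2r$ and $\alpha^2\lesssim\zeta^{a+2}\sigma^2r$. Counting the indices with $\zeta\sigma/2\le|x_i^*|\le\zeta\sigma$ and $|\Gamma_i|\le1/2$ shows that $\alpha^2\approx\zeta^{a+2}\sigma^2r$.

Condition on $(x^*,\Gamma)$. For each $j$, the process $t\mapsto(Yx^*_{U_0(t)})_j$ is a Brownian motion sampled at times in $[\alpha^2,\alpha_1^2]$. With constant probability it starts above $2\alpha$. By the reflection principle, it then stays above $\alpha$ with probability at least a constant times $\alpha/\alpha_1$.

Staying above $\alpha$ and having $p_j>\lambda$ are both increasing events in the independent variables $Y_{ji}\operatorname{sign}(x_i^*)$. Such events are positively correlated by Harris's inequality [11]. Both therefore occur with probability $\gtrsim\zeta^{1+a/2}r/n$. Let $G$ be the set of rows for which they do. The rows are independent, so $G$ has the stated size w.h.p. Take $\Theta=\alpha/(7\sqrt m)$ and apply (10). □

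Our choice of $\eta$ ensures that $\Theta\ge10\delta\Lambda$.

### B. Two bounds on square variation

For a scalar sequence $c$ on an integer interval $\mathcal I$, define

$$[c]_{\mathcal I}^2=\sup_{l_0<l_1<\cdots}\sum_t|c^{l_{t+1}}-c^{l_t}|^2.$$

Let $\|c\|_{\mathcal I}$ be the same quantity after a zero is placed in front of the sequence. This norm dominates $\max|c^k|$. It does not increase under delay, under $\mathcal F$, or under restriction to a subinterval. For a vector sequence, put $V_{\mathcal I}(z)^2=\sum_i\|z_i\|_{\mathcal I}^2$.

The next lemma adapts the dyadic proof of the variational Rademacher–Menshov inequality of Lewko and Lewko [12].

**Lemma IV.4.** *Let $z$ be a finite vector sequence whose path length, measured from zero, is at most $n^C$. For every matrix $L$ with at most $n$ rows,*

$$V(Lz)\lesssim\|L\|\,(V(z)+n^{-10}).$$

*Proof.* First suppose that $z$ has polynomially many terms. Every interval is a union of dyadic intervals, with at most two of each length. By Minkowski's inequality,

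$$V(Lz)\le2\sum_j\Big(\sum_{\Delta\text{ dyadic},\ |\Delta|=2^j}\|L\,z(\Delta)\|^2\Big)^{1/2},$$

where $z(\Delta)$ is the increment over $\Delta$. There are $O(\log n)$ values of $j$, and each term is at most $\|L\|V(z)$.

In general, let $\tilde z$ hold its value until $z$ is farther from it than $\omega=n^{-C-22}$, and then jump to $z$. It has polynomially many jumps, and $V(\tilde z)\le V(z)$. Each row of $L(z-\tilde z)$ has maximum at most $\|L\|\omega$ and total variation at most $2\|L\|n^C$. Hence $V(L(z-\tilde z))^2\le4\|L\|^2n^{-21}$. □

**Lemma IV.5.** *Suppose that for each $k\in\mathcal I=[l_0,K]$, the scalar $v^{k+1}$ either equals $qv^k+\delta w^k$ or is reset to zero. Let $D$ be the sum of $(v^k)^2$ over the reset steps. Then, for an absolute constant $C$,*

$$\|v\|_{[l_0,K+1]}^2\le C\big((v^{l_0})^2+D+\|w\|_{\mathcal I}^2\big).$$

*If step $K$ is a reset, $\|w\|_{\mathcal I}$ may be replaced by $[w]_{\mathcal I}$.*

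*Proof.* Cut the sequence into runs at the resets. On a run $[l,l']$,

$$v^k=q^{k-l}v^l+(1-q^{k-l})w^l+e^k,$$

where $v^l=0$ except possibly on the first run. The sequence $e$ is the filter of $w-w^l$ started at $l$, so its norm is at most $[w]_{\rm run}$.

The middle term is monotone and starts at zero, so its norm is its final magnitude. This is at most $|v^{l'}|+|v^l|+[w]_{\rm run}$, and also at most $|w^l|$. Use the first bound for runs that end in a reset, and the second for an unfinished run.

The squared norm of $v$ is at most five times the sum of its squared norms on the runs. Since $\sum[w]_{\rm run}^2\le[w]_{\mathcal I}^2$, the claims follow. □

### C. Proof of Theorem IV.1

We work on the events above, so the rest of the argument is deterministic. Suppose that some step has $|S\setminus T^k|<r_0$, and let $K_0$ be the first such step.

**Path length.** For $k<K_0$, some missing coefficient exceeds $2\zeta\sigma$, so $f_{k+1}\ge n^{-3}$. Also $f_0\le n$.

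If $k\ge1$ and $T^k\ne T^{k-1}$, an entering value dominates all unselected values. Hence

$$f_{k+1}\le\|x^k-v^{k+1}\|^2\le n\|v^{k+1}-v^k\|^2.$$

By (8), each such step divides $f$ by at least $1+1/(2n)$. There are therefore $O(n\log n)$ of them before $K_0$.

While the support remains $T$, successive increments of $v$ are related by the matrix $I-P_{TT}$, whose norm is at most $1-\delta/2$. Every increment has norm at most $\sqrt{2n}$. So $v$, $w$ and $\xi$ have polynomial path length up to time $K_0$, and Lemma IV.4 applies to them.

**The induction.** For $K\le K_0$, consider the following statement.

> $\mathcal H(K)$: the vectors $\xi^0,\dots,\xi^K$ have a common support of size at most $r/\nu$, and $V_{[0,K]}(\xi)\le\sigma\sqrt r/\nu$.

It holds for $K=0$. Assume $\mathcal H(K)$, and consider only steps $k\le K$. By (7) and Lemmas II.1(a) and IV.4,

$$V_{[0,K]}(g_J)\le\nu^{10}\sigma\sqrt r\qquad(|J|\le4s).\tag{12}$$

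Call $i$ *loud* if $\|g_i\|_{[0,K]}>\nu^5\sigma$, and *quiet* otherwise. At most $\nu^{10}r$ indices are loud, so Lemma II.2 applies and defines $R$. Call $i$ *regular* if it is quiet and outside $Z$. The number of irregular indices is $\lesssim\nu r$.

For quiet $i$, equation (6) and Lemma IV.2 give

$$|w_i^k-x_i^*-q^k(p_i-x_i^*)|\le3\nu^5\sigma.\tag{13}$$

For all $i\in R\cup S^c$, equation (6) and Lemmas II.1(c) and IV.5 give

$$\|\xi_i\|_{[0,K+1]}^2\lesssim\sigma^2+\|g_i\|_{[0,K]}^2+D_i.\tag{14}$$

**Step 1: only $\lesssim\nu r$ quiet indices ever leave the support with $|x_i^k|\ge10\delta\Lambda$.**

Call a step $k\ge1$ *high* if all selected magnitudes are at least $10\delta\Lambda$. The exits in question occur at high steps. An index that enters at a high step lies in $R\cup S^c$ and has $|w_i^k|\ge10\Lambda$. By Lemma II.2 it is loud.

Entries and exits balance at each step. Therefore the number of quiet exits at high steps is at most $\sum_{i\text{ loud}}(1+n_i)$. Here $n_i$ counts the stays of $i$ in the support that begin at a high step and end at a step that is not high.

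Consider such a stay, with $w_i\ge10\Lambda$ at entry, say. At the first later step where $x_i^k<10\delta\Lambda$, equation (2) gives $w_i^k<10\delta\Lambda\le\Lambda$. By (6), $g_i$ has changed by at least $7\Lambda$ during the stay. The stays are disjoint, so $n_i\le\|g_i\|_{[0,K]}^2/\Lambda^2$. The claim follows from (12).

**Step 2: the support initially stays close to $B$.**

Let $k_1$ be the first integer with $q^{k_1}\le\nu^2$. We show that, with $\lesssim\nu r$ exceptions in total, the indices of $B$ are selected at every step up to $\min(K,k_1)$, and those of $B\cap S$ at every step up to $K$.

Put $k_0=\lceil100\Lambda/\lambda\rceil\lesssim1$. For $k\le k_0$ and quiet $i$, (13) gives $|w_i^k-p_i|\le\nu\sigma/2$. So a regular index of $B$ that has always been selected outranks every regular index outside $B$. If it is dropped at step $k$, then $T^k\setminus B$ contains only irregular indices, and

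$$|B\setminus T^k|=|B|-s+|T^k\setminus B|\lesssim\nu r.$$

Summing over $k\le k_0$ gives $\lesssim\nu r$ exceptions.

Now let $k>k_0$. Indices in $S\setminus R$ never leave. A regular $i\in B\cap R$ has $\sigma|\Gamma_i|\le\lambda/4$, so $w_i^k$ has constant sign and magnitude at least $\lambda/2$. Until it is first dropped,

$$|x_i^k|\ge(1-q^{k+1})\lambda/2\ge10\delta\Lambda.$$

For regular $j\in B\setminus S$ and $k\le k_1$, the sequence $w_j^k$ has the sign of $p_j$ and magnitude at least $q^k\lambda/2$. Until $j$ is first dropped,

$$|x_j^k|\ge\delta(k+1)q^k\lambda/2\ge10\delta\Lambda.\tag{15}$$

The last inequality holds at $k_0$ and $k_1$, and between them by log-concavity. Step 1 bounds the exits of both kinds, which proves the claim.

It follows that

$$|T^k\setminus B|\lesssim\nu r\qquad(k\le\min(K,k_1)).\tag{16}$$

At these steps almost all of $U_0$ is missing, so none of them is $K_0$.

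**Step 3: later, true indices enter in order of size.**

Suppose $K>k_1$, and put $\mathcal L=[k_1+1,K]$. For $k\ge k_1$, both $q^k$ and $\delta kq^{k-1}$ are decreasing and $\lesssim\nu^2$. By (6) and Lemma II.1(c), every quiet $i\in R\cup S^c$ satisfies

$$\|w_i-x_i^*\|_{\mathcal L}+\|\mathcal Fw_i-x_i^*\|_{\mathcal L}\lesssim\nu^2\sigma.\tag{17}$$

In particular $|w_i^k-x_i^*|\le\nu\sigma$ on $\mathcal L$. By (3), a quiet $j\notin S$ also has $|v_j^{k_1+1}|\lesssim\nu^2\sigma$.

Let $U_1$ be the set of regular indices in $U_0\setminus T^{k_1}$. By Step 2, $|U_0\setminus U_1|\lesssim\nu r$, and at each step all but $\lesssim\nu r$ missing indices lie in $U_1$. For $i,i'\in U_1$ and $k\in\mathcal L$,

$$|x_{i'}^*|\ge|x_i^*|+3\nu\sigma\ \text{ and }\ i\in T^k\quad\Longrightarrow\quad i'\in T^k.\tag{18}$$

Indeed, both entries of $v^{k_1+1}$ vanish. On $\mathcal L$, the sequence $w_{i'}^k$ has constant sign and is larger in magnitude than $w_i^k$. So $|v_{i'}^k|\ge|v_i^k|$ implies $|x_{i'}^k|>|x_i^k|$, and this implies $|v_{i'}^{k+1}|\ge|v_i^{k+1}|$.

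Next, $r_0$ is polynomially larger than $\nu r+N(2\zeta\sigma)$. So for every step $k$ with $k_1\le k<K_0$,

$$\text{some }i\in U_1\setminus T^k\text{ has }|x_i^*|>2\zeta\sigma.\tag{19}$$

If $k>k_1$, this index has $|x_i^k|\ge\delta\zeta\sigma$. A quiet false index would enter with magnitude at most $\delta\nu\sigma$, so none enters at such a step.

**Step 4: closing the induction.**

Suppose a quiet $j\notin S$ with $|p_j|\le\lambda-2\sqrt\nu\sigma$ enters at a step $k\le k_1$. By (13), every quiet $j'\notin S\cup T^{k-1}$ with $\lambda-\sqrt\nu\sigma<|p_{j'}|\le\lambda$ outranks it and enters too. By Lemma IV.3(b) and (16), there are $\gtrsim\sqrt\nu\,r$ such indices. They lie outside $B$, which contradicts (16).

Let $K<K_0$. The preceding paragraph, Step 3 and Lemma IV.3(b) show that only $\lesssim r$ false indices are ever selected up to step $K$. With (12), (14) and Lemmas II.2 and II.3, we obtain

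$$\Big|\bigcup_{k\le K+1}\operatorname{supp}\xi^k\Big|\lesssim r,\qquad V_{[0,K+1]}(\xi)\lesssim\sigma\sqrt r.\tag{20}$$

This implies $\mathcal H(K+1)$.

From now on take $K=K_0$. Then $K>k_1$, and the bounds in (20) hold for $\xi^0,\dots,\xi^K$.

**Step 5: approximating $\xi$ by averages of nested vectors.**

For $i\in U_1$, let $t_i$ be the least $t\in\mathcal L$ such that $i$ is selected at all steps $l$ with $t\le l<K$. Then $v_i^{t_i}=0$. Define $\hat\xi_i^k=x_i^*q^{(k-t_i)_+}$ on $U_1$, and $\hat\xi_i^k=0$ elsewhere. We claim that

$$V_{\mathcal L}(\xi-\hat\xi)^2\lesssim\nu\sigma^2r.\tag{21}$$

There are three kinds of nonzero coordinates.

- Let $i\in U_1$. Up to time $t_i$, the second part of Lemma IV.5 bounds the squared norm of $v_i$ by $C(D_i+[w_i]_{\mathcal L}^2)$. Afterwards, $v_i^k$ equals $(1-q^{k-t_i})x_i^*$ plus a filter of $w_i-x_i^*$. By (17), $\|\xi_i-\hat\xi_i\|_{\mathcal L}^2\lesssim\nu^4\sigma^2+D_i$.
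- Each of the $\lesssim r$ quiet false indices in the support of $\xi$ satisfies the same bound, by Lemma IV.5 and Step 3.
- By Step 2, only $\lesssim\nu r$ other coordinates are nonzero. For them we use (14) and (12).

Summing and using $\sum_iD_i\lesssim\delta\sigma^2r$ proves (21).

Let $Q_l=\{i\in U_1:t_i>l\}$. For $k\in\mathcal L$,

$$\hat\xi^k=\sum_{l=-\infty}^{k-1}\delta q^{k-1-l}\,x^*_{Q_l},\tag{22}$$

and the weights sum to one.

Each $Q_l$ with $l<K$ contains $U_1\setminus T^{K-1}$. By (19), the largest magnitude of $x^*$ on $Q_l$ exceeds $2\zeta\sigma$. Let $t$ be the largest grid point at least $3\nu\sigma$ below this magnitude. By (18), $Q_l$ contains $U_1\cap U_0(t)$, and its other elements lie in $O_t$. Thus

$$x^*_{Q_l}=x^*_{U_0(t)}-x^*_{U_0(t)\setminus U_1}+x^*_{Q_l\cap O_t}.\tag{23}$$

**Step 6: most of $G$ is still selected at step $K_0$.**

Consider the following error sequences, restricted to the rows in $G$:

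1. $k\mapsto E(\xi^k-\hat\xi^k)$, for $k\in\mathcal L$;
2. $k\mapsto\delta\sum_{l<k}H^\circ_{k-1-l}\xi^l$, for $k\le K$;
3. $t\mapsto Ex^*_{U_0(t)\setminus U_1}$, for $t\in\mathcal T$;
4. for each $t\in\mathcal T$, the sequence $l\mapsto Ex^*_{Q_l\cap O_t}$, for $k_1\le l<K$.

In the last two, the index sets are nested and have size $\lesssim\nu r$. The sequences to which $E$ is applied there have $V^2\lesssim\nu\sigma^2r$.

We have $|G|\lesssim r$ by Lemma IV.3(b). By Lemmas II.1 and IV.4, together with (20) and (21), each of the first three errors has $V^2\lesssim\nu\kappa^2\sigma^2r$. The number of rows in which one of them ever reaches magnitude $\Theta$ is therefore

$$\lesssim\nu\kappa^2\sigma^2r/\Theta^2\lesssim\zeta^ar.$$

For the fourth error, fix $t$ and any set $J$ of at most $\nu r$ rows. Now $\|E_{JO_t}\|^2\lesssim\nu\kappa^2$, so only $\lesssim\nu\zeta^ar$ rows of $J$ reach $\Theta$. This number is smaller than $\lfloor\nu r\rfloor$, so it also bounds the count among all rows. There are $\lesssim1/\nu$ grid points, which again gives $\lesssim\zeta^ar$ rows in total.

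Remove all these rows from $G$, along with the irregular indices and the exceptions of Steps 1 and 2. Let $j$ be a remaining index. It is selected with positive values through step $k_1$, and $x_j^{k_1}\ge10\delta\Lambda$ by (15).

Let $k\in\mathcal L$. Suppose that $j$ has been selected with positive values before step $k$, and that $x_j^{k-1}\ge10\delta\Lambda$. We bound the terms of $w_j^k$ in (6) and (7).

- By (22), (23) and Lemma IV.3(c), $(E\hat\xi^k)_j\ge6\Theta-2\Theta$.
- The first two errors together contribute at least $-2\Theta$.
- The diagonal of the kernel contributes $\delta\sum_{l<k}(H_{k-1-l})_{jj}v_j^l$. This is nonnegative because each $H_l$ is positive semidefinite.
- Since $b_j\ge\lambda/2$, Lemma II.1(c) gives $q^kb_j+h_j^k\ge-n^{-9}\ge-\Theta$.

Hence $w_j^k\ge\Theta\ge10\delta\Lambda$, and (2) gives $x_j^k\ge10\delta\Lambda$. As $j$ is not an exception in Step 1, it is selected again. By induction, $j\in T^{K_0}$.

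We removed $\lesssim\zeta^ar$ indices from a set of size $\gtrsim\zeta^{1+a/2}r$. Since $1+a/2<a'<a$,

$$|S\setminus T^{K_0}|=|T^{K_0}\setminus S|>\zeta^{a'}r=r_0.$$

This contradicts the definition of $K_0$. So at least $r_0\ge n^{-\varepsilon}r$ indices are missing at every step.

At least $r_0/2$ of the missing coefficients exceed $2\zeta\sigma$ in magnitude. Consequently

$$\|x^k-x^*\|^2\ge\tfrac12\|z^k\|^2\ge\zeta^{a'+2}\rho r\ge n^{-\varepsilon}\rho r.\qquad\square$$

## V. The Phase Transition

**Corollary V.1.** *Assume the model of Section II with a fixed law of $X$, and let $m\ge n^{2/3+c_0}$. Fix $\varepsilon>0$ and put*

$$m_*=n^{4/(a+6)}s^{(a+2)/(a+6)}.$$

*If $m\ge n^\varepsilon m_*$, then w.h.p. the iterates (1) converge to $x^*$. If $a>2$ and $m\le n^{-\varepsilon}m_*$, then w.h.p. they do not.*

*Proof.* We have $\delta^2m\ge n^{3c_0}$ and $s\sigma^a/(\delta^2m)=(m_*/m)^{(a+6)/2}$. Apply Theorems III.1 and IV.1. □

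For example, let $s=\sqrt n$ and let the magnitudes follow a Maxwell law, so that $a=3$. The transition is at $m=n^{13/18+o(1)}$. The condition $\rho\le\delta^2$ would ask for $m\ge n^{5/6}$, while $\ell_1$ minimization needs only $O(\sqrt n\log n)$ measurements [9]. For Gaussian coefficients we have $a=1$, and the corollary gives recovery from $n^{4/7+\varepsilon}s^{3/7}$ measurements.

If the coefficient law may vary with $n$, the exponent in $\rho\le\delta^2$ cannot be improved. Suppose $m^3\le n^{2-\varepsilon}s$, and take $a=3$ and $\theta=n^c\sigma$ with $c$ small. Give $|X|$ the density $3t^2/(2\theta^3)$ on $(0,\theta]$, and place the remaining mass at the point that makes $\mathbb{E}X^2=1$. Then $r=sn^{-3c}$, and Theorem IV.1 shows that IAP fails w.h.p., although the signal is independent of the matrix.

## VI. Conclusions

The recovery threshold of IAP does not depend on the singular values of the matrix, but it does depend on how often small coefficients occur. For unit step, a uniformly random row space and the polynomial regime of Corollary V.1, recovery holds below the curve $\rho=\delta^{4/(a+2)}$, up to factors $n^\varepsilon$. For $a>2$ this curve is the transition. Above it, the number of missing coefficients stays within a factor $n^\varepsilon$ of its initial value forever.

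The condition $a>2$ comes from comparing the $\zeta^{1+a/2}r$ persistent false indices with the $\zeta^ar$ places available to them. For $a\le2$ this comparison gives no obstruction, and we do not know whether the recovery bound is sharp. Other step sizes, and the regime in which $\delta$ and $\rho$ stay constant, also remain open.
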